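# Resolvent-free approximation for unbounded monotone mappings: an exact criterion on countable unions of weakly compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a real Banach space and let $D\subset E$ be a convex set which is a countable union of weakly compact convex sets. In a reflexive space, this covers every closed convex set and the domain of every closed linear operator. We consider monotone maps $a:D\to E^*$ that need not be locally bounded, and deterministic methods that read only values of $a$. For hemicontinuous maps, one such method converges strongly to a solution of the variational inequality on $D$ whenever a solution exists. For arbitrary monotone maps, a method that converges to a weak (Minty) solution whenever there is one exists if and only if $D$ is *countably centred*, a geometric condition introduced here.

In particular, let $C$ be a closed convex subset of a reflexive space. One resolvent-free method can approximate a zero of every maximal monotone operator with domain $C$ that has a zero if and only if $C$ has nonempty intrinsic core. This is possible on order intervals of $L_p(0,1)$, $1<p<\infty$. It is impossible on the positive cone, even for subdifferentials and weak convergence.

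The main tool is a form of Minty's lemma which is tested only on a suitable dense convex subset. In separable, uniformly convex and smooth spaces, the methods can be realized by an explicit recursion of Chidume–Idu type whose step sizes do not depend on the operator.

**MSC:** 47H05; 47H30; 47J20; 47J25; 90C25

**Keywords:** unbounded monotone mapping; Minty's lemma; intrinsic core; resolvent-free method; strong convergence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and let $D\subset E$ be nonempty and convex. A map $a:D\to E^*$ is *monotone* if
$$\langle a(x)-a(y),x-y\rangle\ge0\quad\text{for all }x,y\in D.$$
The associated *variational inequality* asks for $y\in D$ such that
$$\langle a(y),z-y\rangle\ge0\quad\text{for all }z\in D.\tag{1.1}$$
A point $y\in D$ is a *weak solution* if
$$\langle a(z),z-y\rangle\ge0\quad\text{for all }z\in D.\tag{1.2}$$

Three basic problems take the form (1.2). If $a$ is hemicontinuous, the weak solutions are the solutions of (1.1). If $a$ is a selection of a maximal monotone operator $A$ with domain $D$, they are the solutions of $0\in Ay$. If $a$ is a selection of subgradients of a convex function on $D$, they are its minimizers.

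The domain often has no interior points. For example, equilibria of a diffusion equation are zeros of an operator on $L_2(\Omega)$ which is defined only on $H^2\cap H^1_0$. Operators involving densities or concentrations may be defined only on a positive cone or an order interval.

### 1.1 Bounded mappings

The proximal point algorithm [22] applies to every maximal monotone operator on a Hilbert space, but each of its steps requires a resolvent. A line of work going back to Bruck [5] replaces resolvents by values of the operator (see, e.g., Chidume and Djitte [6]). With $J$ denoting the normalized duality map, the following result is our starting point.

**Theorem 1.1** (Chidume and Idu [7], Corollary 4.1) *Let $E$ be uniformly convex and uniformly smooth. Let $A:E\to2^{E^*}$ be maximal monotone, defined everywhere and bounded on bounded sets, with $A^{-1}0\ne\emptyset$. Under the parameter conditions of* [7, Theorem 3.5], *whose constants depend on $A$, the sequence*
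$$x_{n+1}=J^{-1}\big[Jx_n-\lambda_n\mu_n-\lambda_n\theta_n(Jx_n-Ju)\big],\qquad \mu_n\in Ax_n,$$
*converges strongly to a zero of $A$.*

Other resolvent-free results assume boundedness on bounded sets [2, 16], uniform continuity on bounded sets [11], or global or local Lipschitz continuity [12, 14, 19]. Each of these hypotheses makes the evaluated operator locally bounded.

### 1.2 Unbounded mappings with thin domains

Local boundedness is automatic in the interior of the domain [20], where a maximal monotone operator can be reconstructed from its values on a dense set (see Borwein and Yao [3]). Without interior points, local boundedness can fail at the solution itself. On $\{v\in L_2(0,1):|v|\le1\}$, the map $a(v)=\|v\|_6^{-4}v^5$, $a(0)=0$, is monotone and hemicontinuous, yet $\|a(1_S)\|_2=|S|^{-1/6}$.

The existence theory of Minty [15] and Browder [4] needs no boundedness. The difficulty lies in approximation. A method sees only countably many of the inequalities (1.2), and one cannot pass to the limit in $\langle a(z),z-y\rangle$ when $a(z)$ is unbounded.

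This paper determines when values suffice, for convex domains that are countable unions of weakly compact convex sets. Theorem 3.6 shows that they always suffice for hemicontinuous monotone maps. For general monotone maps and deterministic methods, they suffice exactly when $D$ is countably centred. For closed domains in reflexive spaces, this gives an exact criterion for dispensing with resolvents (Corollary 5.1). In separable, uniformly convex and smooth spaces, we obtain an explicit recursion of the form in Theorem 1.1. It evaluates the operator at prescribed test points rather than at the iterates.

The new ingredients are Lemma 3.2 and the construction in Theorem 3.5. One step of Lemma 3.2 borrows the choice of a near-minimizer from the proof of Simons' inequality [23]. Baire category has been applied before to monotone operators on sets without interior (see Verona and Verona [25]). Least-norm outer approximation is a standard device (see Combettes [9]), and answering the queries of a method adversarially is a technique of Nemirovsky and Yudin [18].

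## 2 Preliminaries

A bar denotes norm closure. A set is *rationally convex* if it is closed under convex combinations with rational coefficients; its closure is then convex. A map $a:D\to E^*$ is *hemicontinuous* if
$$t\mapsto\langle a(x+t(y-x)),y-x\rangle$$
is continuous on $[0,1]$ for all $x,y\in D$. A *subgradient* of $f:D\to\mathbb R$ at $z$ is an element $c\in E^*$ with $f(x)\ge f(z)+\langle c,x-z\rangle$ for all $x\in D$.

The convex hull of finitely many weakly compact convex sets is weakly compact. Hence a convex set which is a countable union of such sets is an increasing union of them.

The following facts are standard.

**Lemma 2.1** *Let $a:D\to E^*$ be monotone. Its weak solutions are:*

(i) *the solutions of* (1.1), *if $a$ is hemicontinuous;*

(ii) *the zeros of $A$, if $A$ is maximal monotone with domain $D$ and $a(z)\in Az$ for all $z$;*

(iii) *the minimizers of $f:D\to\mathbb R$, if $a(z)$ is a subgradient of $f$ at $z$ for all $z$.*

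*Proof* In each case the points named clearly satisfy (1.2). Conversely, let $y$ satisfy (1.2), let $x\in D$, and put $x_t=y+t(x-y)$. Then $\langle a(x_t),x-y\rangle\ge0$ for $0<t<1$. For (i), let $t\to0$. For (ii), every $c\in Ax$ satisfies $\langle c,x-y\rangle\ge\langle a(x_t),x-y\rangle\ge0$, and maximality applies. For (iii), let $t\to0$ in
$$f(x)\ge f(x_t)\ge f(y)+t\langle a(y),x-y\rangle.\qquad\square$$

**Lemma 2.2** (Troyanski [24]) *The closed span of countably many weakly compact sets has an equivalent locally uniformly convex norm $|\cdot|$. That is, $|x_n|\to|y|$ and $|x_n+y|\to2|y|$ imply $x_n\to y$.*

For smooth $E$, let $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$.

**Lemma 2.3** (Alber [1]; Kamimura and Takahashi [13]) *Let $E$ be uniformly convex and smooth. Then*
$$\begin{gathered}(\|s\|-\|x\|)^2\le\phi(s,x)\le2\langle Jx-Js,x-s\rangle,\\ \phi(s,x')\le\phi(s,x)+2\langle Jx'-Jx,x'-s\rangle,\end{gathered}$$
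*and $\phi(s,x_n)\to0$ implies $x_n\to s$. For $u\in E$ and a nonempty closed convex set $S$, there is $s\in S$ with $\langle Ju-Js,v-s\rangle\le0$ for all $v\in S$.*

In such a space, $J^{-1}$ is homogeneous and uniformly continuous on the unit ball of $E^*$. We write $\omega$ for its modulus of continuity on that ball.

**Lemma 2.4** (Xu [26]) *Suppose that $V_n\ge0$ and $V_{n+1}\le(1-\sigma_n)V_n+\sigma_n\beta_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$ and $\limsup\beta_n\le0$. Then $V_n\to0$.*

**Definition 2.5** (Evaluation method) An *evaluation method on $D$* proceeds as follows at step $n$. Using the previous answers, it chooses a test point $z_n\in D$. It then reads $a(z_n)$ and returns a point $x_n\in E$. Its rules are deterministic and may depend on $D$. No other restriction is placed on them.

## 3 Main results

The criterion is expressed through the following notion.

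**Definition 3.1** (Countably centred sets) A point $o\in D$ *absorbs* $x\in D$ if
$$o=\kappa x+(1-\kappa)o'\quad\text{for some }\kappa\in(0,1]\text{ and }o'\in D.$$
The *intrinsic core* $\operatorname{icr}D$ is the set of points which absorb every point of $D$. The set $D$ is *countably centred* if there are $o_1,o_2,\ldots\in D$ such that every point of $D$ is absorbed by some $o_j$.

Equivalently, $o$ absorbs $x$ if $o+\delta(o-x)\in D$ for some $\delta>0$. Absorption is transitive.

**Remark 1** A closed convex set is countably centred if and only if its intrinsic core is nonempty. Indeed, choose $t_j>0$ with $\sum t_j=1$ and $\sum t_j\|o_j\|<\infty$. Then $\sum t_jo_j$ absorbs every $o_j$.

**Example 1** A centre of symmetry absorbs every point. Thus linear subspaces and order intervals are countably centred.

The positive cone of $L_p(0,1)$, $1<p<\infty$, is not countably centred. Given $o\ge0$, choose disjoint sets $S_n$ of positive measure with $\|(o+1)1_{S_n}\|_p\le2^{-n}$. No multiple of $o$ dominates $\sum n(o+1)1_{S_n}$, so $o$ does not absorb this point.

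The next lemma takes the place of local boundedness.

**Lemma 3.2** *Let $P\subset E$ be rationally convex, let $m\in\overline P$ and let $\Lambda\ge1$. Let $a$ be a monotone map from $m+\Lambda(\overline P-m)$ to $E^*$. If $\Lambda=1$, assume that $a$ is hemicontinuous. Then there are $z_n\in P$ such that*
$$z_n\to m\quad\text{and}\quad\limsup_{n\to\infty}\langle a(z_n),z_n-m\rangle\le0.$$

*Proof* We may assume $m=0$. Put $K=\overline P$ and $P_r=\{w\in P:\|w\|\le r\}$. The set $K$ is convex and contains $0$. Hence $\sigma K+tK=(\sigma+t)K\subset\Lambda K$ whenever $\sigma,t\ge0$ and $\sigma+t\le\Lambda$.

Call a pair $\sigma\ge0$, $\eta>0$ *admissible* if $\sigma+\eta\le\Lambda$, with strict inequality when $\Lambda>1$. Let $B$ be the set of points $b$ for which there are an admissible pair $(\sigma,\eta)$ and numbers $d,r>0$ such that
$$b\in\sigma K,\qquad\langle a(b+\eta w),w\rangle\ge d\quad\text{for all }w\in P_r.\tag{3.1}$$
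Suppose that the lemma fails. Then $0\in B$, with $(\sigma,\eta)=(0,1)$. We shall contradict Baire's theorem in $\overline B$.

Fix $b\in B$, with data as in (3.1), and an integer $N\ge1$. Decreasing $r$ preserves (3.1). We may therefore take $r$ arbitrarily small and assume that $4Nr<d$ and $4\|a(b)\|r<d$.

*Step 1.* We find $z\in P_r$, a number $d_1$, and numbers $0<s'<s<s''\le\rho$ with the following properties. The pair $(\sigma,\rho)$ is admissible, $s/\rho$ is rational, and, with $\gamma(t)=\langle a(b+tz),z\rangle$,
$$\begin{gathered}\langle a(b+\rho w),w\rangle\ge d_1\quad\text{for all }w\in P_r,\\ \gamma(s')\ge d/4,\qquad s\gamma(s'')<\rho d_1.\end{gathered}\tag{3.2}$$

If $\Lambda=1$, take $\rho=\eta$, $d_1=d$ and any $z\in P_r$. The function $\gamma$ is continuous and nondecreasing on $[0,\eta]$, with $\gamma(0)<d/4$ and $\gamma(\eta)\ge d$. Choose $s'<s''$ with $\gamma(s')=d/4$ and $\gamma(s'')=d/2$. Then choose $s$ between them with $s/\rho$ rational.

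If $\Lambda>1$, choose
$$s'=\eta<s<s''=\rho<\Lambda-\sigma$$
with $s/\rho$ rational. Let $d_1=\inf_{w\in P_r}\langle a(b+\rho w),w\rangle$. By monotonicity, $d_1\ge d>0$. Hence some $z\in P_r$ satisfies $\gamma(\rho)<(\rho/s)d_1$. Also $\gamma(s')\ge d$ by (3.1).

*Step 2.* We show that $b':=b+sz$ belongs to $B$. For $w\in P_r$, put
$$x=b'+(\rho-s)w,\qquad\alpha=\langle a(x),z\rangle,\qquad\beta=(\rho-s)\langle a(x),w\rangle.$$
Since $(x-b)/\rho\in P_r$, the first inequality in (3.2) gives
$$s\alpha+\beta\ge\rho d_1.$$
Put $\delta=s''-s$ and $L=\rho\|a(b+s''z)\|$. Monotonicity between $x$ and $b+s''z$ gives
$$\beta-\delta\alpha\ge-\delta\gamma(s'')-L\|w\|.$$
Multiply these two inequalities by $\delta$ and $s$, respectively, and add. We obtain
$$s''\beta\ge\delta\big(\rho d_1-s\gamma(s'')\big)-sL\|w\|.$$
By (3.2), $\langle a(b'+(\rho-s)w),w\rangle$ is bounded below by a positive constant for all sufficiently small $w\in P$. Moreover, $b'\in(\sigma+s)K$ and $(\sigma+s,\rho-s)$ is admissible. Thus $b'\in B$.

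*Step 3.* Put $e=b+s'z$. Then
$$\langle a(e),b'-e\rangle\ge(s-s')d/4>N\|b'-e\|.$$
So $b'$ lies in the open set $U=\{x:\langle a(e),x-e\rangle>N\|x-e\|\}$. For $x\in U\cap\Lambda K$, monotonicity yields $\langle a(x),x-e\rangle>N\|x-e\|$, and hence $\|a(x)\|>N$.

Now $\|b'-b\|\le\Lambda r$, where $b\in B$ is arbitrary and $r$ is arbitrarily small. Therefore $\{x\in\overline B:\|a(x)\|>N\}$ contains a dense relatively open subset of $\overline B$. This holds for every $N$, and $\overline B\subset\Lambda K$ is nonempty and complete. Baire's theorem gives a point at which $\|a(x)\|>N$ for all $N$, which is impossible. $\square$

Let $Q\subset D$ be nonempty and rationally convex, and let $a$ be monotone. We shall use either of the following hypotheses.

**(H)** The map $a$ is defined and hemicontinuous on $D$.

**(C)** Every point of $D$ is absorbed by a point of $Q$, and $a$ is defined at least at the points $\tau o+(1-\tau)v$ with $o\in Q$, $v\in D$ and $0<\tau\le1$.

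**Lemma 3.3** *Assume* (H) *or* (C). *Let $C\subset D$ be closed and convex, let $y,x'\in\overline{Q\cap C}$, and let $(x,c)\in E\times E^*$. Suppose that, for all $z\in Q$,*
$$\langle a(z),z-y\rangle\ge0,\qquad\langle a(z)-c,z-x\rangle\ge0,\qquad\langle a(z),x-x'\rangle=0.$$
*Then $\langle c,x-y\rangle\ge0$.*

*Proof* Fix $t\in(0,1)$ and put $m_0=(1-t)y+tx'\in\overline{Q\cap C}$. Under (H), take $\tau=0$ and any $o\in Q$. Under (C), take a rational $\tau\in(0,1)$ and a point $o\in Q$ which absorbs $m_0$, say $o=\kappa m_0+(1-\kappa)o'$. Set
$$m=\tau o+(1-\tau)m_0,\qquad P=\tau o+(1-\tau)(Q\cap C)\subset Q.$$

Under (H), Lemma 3.2 applies with $\Lambda=1$. Under (C), define $\Lambda>1$ by $(1-\tau)(\Lambda-1)=\tau\kappa/2$. Every point of $m+\Lambda(\overline P-m)$ is then a convex combination
$$\tfrac{\tau}{2}\,o+\tfrac{\tau}{2}(1-\kappa)\,o'+\Lambda(1-\tau)\,q,\qquad q\in C.$$
The map $a$ is defined at these points, so Lemma 3.2 applies again.

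For $z\in Q$, the hypotheses and monotonicity give
$$\langle a(z),z-m\rangle\ge\tau\langle a(o),z-o\rangle+(1-\tau)t\langle c,z-x\rangle.$$
Along the sequence provided by Lemma 3.2, this yields
$$0\ge\tau\langle a(o),m-o\rangle+(1-\tau)t\langle c,m-x\rangle.$$
Under (C), let $\tau\to0$ with $o$ fixed. In both cases we get $\langle c,m_0-x\rangle\le0$. Finally, let $t\to0$. $\square$

**Theorem 3.4** *Let $E$ be a real Banach space and let $D$ be the union of nonempty closed convex sets $C_1\subset C_2\subset\cdots$. Let $Q\subset D$ be rationally convex, with $Q\cap C_k$ dense in $C_k$ for every $k$. Let $a:D\to E^*$ be monotone, and assume* (H) *or* (C). *If $y\in D$ and*
$$\langle a(z),z-y\rangle\ge0\quad\text{for all }z\in Q,$$
*then $y$ is a weak solution.*

*In particular, for a hemicontinuous monotone map on a closed convex set, it suffices to test* (1.2) *on any dense convex subset.*

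*Proof* Given $x\in D$, choose $k$ with $x,y\in C_k$. Apply Lemma 3.3 with $C=C_k$, $x'=x$ and $c=a(x)$. $\square$

**Remark 2** If $D$ is not closed, density of $Q$ in $D$ is not enough. In $L_2(0,1)$, let $a(v)=-v''+v-1$ on $\{v\in H^2:v'(0)=v'(1)=0\}$. The only solution is $v=1$. Nevertheless, every $z\in C_c^\infty(0,1)$ satisfies
$$\langle a(z),z-2\rangle\ge(\pi^2+1)\|z\|^2-3\|z\|+2>0.$$

We next show that, without hemicontinuity, the geometric condition is necessary.

**Theorem 3.5** *Let $E$ be a real Banach space. Let $D$ be the union of an increasing sequence of nonempty closed convex sets, and suppose that $D$ is not countably centred. For every evaluation method on $D$, there are a convex function $f:D\to[0,\infty)$ with $\min f=0$ and a selection $a:D\to E^*$ of its subgradients such that the outputs do not converge weakly to a minimizer of $f$. This remains true if the method also reads $f(z_n)$.*

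*If $D$ is closed, $f$ can be taken continuous on $D$, and the method may even read the whole set of subgradients of $f$ at $z_n$.*

*Proof* Write $D=\bigcup C_k$, with the $C_k$ nonempty, closed, bounded, convex and increasing. If each $C_k$ were absorbed by a single point, $D$ would be countably centred. After discarding finitely many sets, we may thus assume that no point of $D$ absorbs all of $C_1$. In particular, $C_1$ contains two distinct points $y^0,y^1$.

*Step 1.* Given $z\in C_l$ and $\varepsilon,M>0$, there are $w\in C_1$ and a continuous affine function $g$ such that
$$g\ge0\text{ on }C_l,\qquad g(z)\le\varepsilon,\qquad g(w)=M.\tag{3.3}$$
Indeed, choose $w\in C_1$ which is not absorbed by $z$, and put $\delta=\varepsilon/M$. Then $z+\delta(z-w)\notin D$. By separation, some continuous affine $g$ is nonnegative on $C_l$ and negative at this point. Thus $0\le(1+\delta)g(z)<\delta g(w)$, and rescaling gives (3.3). If $D$ is closed, we separate from $D$ instead, so that $g\ge0$ on $D$.

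*Step 2.* We specify the answers given to the method. Choose a continuous affine function $\ell$ with $\ell(y^0)=-2$ and $\ell(y^1)=2$. Put
$$\psi_0=(\ell+1)_+,\qquad\psi_1=(1-\ell)_+,\qquad L=1+\sup_{C_1}\max\{\psi_0,\psi_1\}.$$
Since $C_1$ is bounded, we can fix $\eta\in(0,1)$ such that $\psi_i$ vanishes on $(1-\eta)y^i+\eta C_1$ for $i=0,1$.

We construct functions $h_n=c_n\psi_{i_n}$ with $0<c_n\le1$, starting from $h_1=\psi_0$. When the method proposes $z_n$, choose $l\ge n$ with $z_1,\dots,z_n\in C_l$. Step 1 gives $w_n\in C_1$ and a continuous affine $g_n$ with
$$g_n\ge0\text{ on }C_l,\qquad g_n(z_n)\le4^{-n-1},\qquad g_n(w_n)=2^nL/\eta.$$
Define continuous convex functions on $E$ by
$$p_n=4^{-n}+h_n-g_n,\qquad f_n=\max\{p_1,\dots,p_n\}.$$
Answer with $f_n(z_n)$ and a subgradient $a_n$ of $f_n$ at $z_n$. If $z_n$ has been tested before, repeat the earlier answer.

The method now returns $x_n$. If $\psi_{i_n}(x_n)\ge1/2$, keep $h_{n+1}=h_n$. Otherwise make a *switch*: set $i_{n+1}=1-i_n$, and choose $c_{n+1}\in(0,1/n]$ so small that $h_{n+1}(z_j)\le4^{-n-1}$ for all $j\le n$.

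The functions $h_n$ converge to a function $h$, uniformly on bounded sets. If there are infinitely many switches, then $h=0$. Otherwise $h=c\psi_i$ with $c>0$, where $i$ is the final value of $i_n$. On $D$, define
$$f=\sup\{h,p_1,p_2,\ldots\}.$$

*Step 3.* We check that the answers are correct for $f$. Each $x\in D$ satisfies $g_k(x)\ge0$ for large $k$, so $\limsup_kp_k(x)\le h(x)$. Hence the supremum defining $f(x)$ is finite and attained. A subgradient of a function attaining it is a subgradient of $f$ at $x$.

Let $k>n$. Either $h_k=h_n$, or $h_k$ was created by a switch at step $n$ or later. In both cases $h_k(z_n)\le h_n(z_n)+4^{-n-1}$. Since $g_k(z_n)\ge0$, we have
$$p_k(z_n)\le4^{-k}+h_k(z_n)\le h_n(z_n)+2\cdot4^{-n-1}\le p_n(z_n)-4^{-n-1}.\tag{3.4}$$
The same upper bound holds for $h(z_n)$. Thus $f(z_n)=f_n(z_n)$. As $f\ge f_n$, every answer is a subgradient of $f$. Extend $a(z_n)=a_n$ to a selection $a$ of subgradients on $D$. The run constructed above is the run of the method on $a$.

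*Step 4.* We show that $f$ has a minimizer and that the method fails. Put
$$w=\sum_{n\ge1}2^{-n}w_n\in C_1,\qquad v^i=(1-\eta)y^i+\eta w.$$
Since $g_n\ge0$ on $C_1$, we have $g_n(v^i)\ge L$. Hence $p_n(v^i)\le0$ for all $n$, and $f(v^i)=h(v^i)$. This value is zero for at least one $i$. Since $f\ge h\ge0$, we conclude that $\min f=0$ and that $h$ vanishes at every minimizer.

Suppose that $x_n$ converges weakly to a minimizer. If there are only finitely many switches, then $h=c\psi_i$, so $\psi_i(x_n)\to0$. This forces another switch. If there are infinitely many, each of the inequalities $\ell(x_n)<-1/2$ and $\ell(x_n)>1/2$ holds infinitely often. Both cases are contradictory.

*Step 5.* Let $D$ be closed. Then $p_k\le4^{-k}+h_k$ on all of $D$. It follows that $\max\{h,f_n\}\to f$ uniformly on bounded subsets of $D$, so $f$ is continuous.

The $h_k$ have a common Lipschitz constant. Hence (3.4) shows that $f=f_n$ on a neighbourhood of $z_n$ in $D$. By convexity, $f$ and $f_n|_D$ have the same subgradients at $z_n$. We may therefore answer with this whole set in Step 2. $\square$

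We can now prove the main theorem.

**Theorem 3.6** *Let $E$ be a real Banach space and let $D\subset E$ be a nonempty convex set which is a countable union of weakly compact convex sets.*

(1) *There is an evaluation method which converges strongly to a solution of* (1.1) *for every hemicontinuous monotone map $a:D\to E^*$ for which* (1.1) *is solvable.*

(2) *The following are equivalent.*

- (a) *$D$ is countably centred.*
- (b) *Some evaluation method converges strongly to a weak solution for every monotone map $a:D\to E^*$ that has one.*
- (c) *Some evaluation method converges weakly to a minimizer of $f$ whenever $a$ is a selection of subgradients of a convex function $f:D\to\mathbb R$ that attains its minimum.*

*Proof* Lemma 2.1 gives (b)$\Rightarrow$(c), and Theorem 3.5 gives (c)$\Rightarrow$(a). We prove (1) and (a)$\Rightarrow$(b) together.

Write $D=\bigcup C_k$, with the $C_k$ nonempty, weakly compact, convex and increasing. Let $|\cdot|$ be the norm of Lemma 2.2 on the closed span of $D$.

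The method builds countable rationally convex sets $Q_0\subset Q_1\subset\cdots\subset D$. Take $Q_0$ nonempty and, under (a), containing the points $o_j$ of Definition 3.1. Enumerate each $Q_i$ when it is built. Fix a surjection $n\mapsto(i(n),j(n))$ onto $\{0,1,\dots\}\times\{1,2,\dots\}$ with $i(n)<n$. Step $n$ consists of three operations.

1. Test the $j(n)$th element of $Q_{i(n)}$, and call it $z_n$.
2. Let $k_n$ be the least $k$ for which
$$M_{n,k}=\{y\in C_k:\langle a(z_j),z_j-y\rangle\ge0\text{ for }j\le n\}$$
is nonempty. Return the point $x_n$ of least norm $|\cdot|$ in $M_{n,k_n}$.
3. Define $T_n:E\to\mathbb R^n$ by $T_nx=(\langle a(z_j),x\rangle)_{j\le n}$. For each $k$, choose a countable subset of $C_k$ whose image is dense in $T_nC_k$. Let $Q_n$ be the rational convex hull of these subsets, $Q_{n-1}$ and $x_n$.

Every point of $Q=\bigcup Q_n$ is eventually tested. Since a weak solution exists, $k_n$ is well defined and bounded. It is nondecreasing, so it equals some $k$ for all large $n$.

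The weakly compact convex sets $M_{n,k}$ decrease with $n$. Let $y$ be the point of least norm in their intersection. For large $n$, $|x_n|$ is nondecreasing and at most $|y|$. A weak cluster point of $\{x_n\}$ lies in the intersection, so $|x_n|\to|y|$. Also $|x_n+y|\ge2|x_n|$, by convexity of $M_{n,k}$. Lemma 2.2 gives $x_n\to y$. In particular, $y\in\overline{Q\cap C_k}$.

It remains to show that $y$ is a weak solution. Let $x\in C_l$ with $l\ge k$. The set $K=\overline{Q\cap C_l}$ is convex and weakly compact. Its image $T_nK$ is compact and dense in $T_nC_l$, so it contains $T_nx$. By weak compactness, there is $x'\in K$ with $T_nx'=T_nx$ for every $n$. Lemma 3.3, with $C=C_l$ and $c=a(x)$, gives $\langle a(x),x-y\rangle\ge0$. Thus $y$ is a weak solution. In case (1), it solves (1.1) by Lemma 2.1. $\square$

Convexity of the weakly compact pieces cannot be dropped. The following example uses a variant of Gossez's operator [10].

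**Example 2** *There is a $\sigma$-compact linear subspace $D$ of a Hilbert space on which no evaluation method converges weakly to a solution of* (1.1) *for all affine monotone maps that have a zero.*

Let $H$ have an orthonormal basis $(e_w)$ indexed by finite binary words. For $t\in\{0,1\}^{\mathbb N}$, let $t|n$ be its initial word of length $n$, and put $v_t=\sum_{n\ge0}2^{-n}e_{t|n}$. The vectors $v_t$ form a compact set, so their span $X$ is $\sigma$-compact. Let $D=X\times\mathbb R$.

Fix $t$ and put $\ell_n(x)=2^n\langle e_{t|n},x\rangle$. For $x\in X$, the sequence $\ell_n(x)$ is eventually constant; call its final value $\ell_\infty(x)$. The formula
$$S_tx=\ell_0(x)\ell_0+\sum_{n\ge0}\big(\ell_{n+1}(x)-\ell_n(x)\big)(\ell_{n+1}+\ell_n)$$
has only finitely many nonzero terms, and $\langle S_tx,x\rangle=\ell_\infty(x)^2$. Define
$$a_\pm(x,r)=\big(S_tx-\ell_0,\ r\mp\ell_\infty(x)\big).$$
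The linear part of $a_\pm$ has quadratic form $\ell_\infty(x)^2+r^2\mp r\ell_\infty(x)\ge r^2/2$. So $a_\pm$ is monotone. It vanishes at $(v_t,\pm1)$, and every solution has last coordinate $\pm1$.

Given a method, we build $t$ gradually. Each test point involves finitely many vectors $v_{t'}$. Lengthen the current initial word of $t$ until it is not an initial word of any of these $t'$. Then $\ell_\infty=0$ at the test point. The answer depends only on this finite word and is the same for both signs. The method therefore returns the same sequence for $a_+$ and $a_-$, and fails for one of them.

We now give an explicit form of the method. Let $E$ be separable, uniformly convex and smooth. Let $D=\bigcup C_k$, with the $C_k$ nonempty, closed, convex and increasing. By separation and the Lindelöf property, we can write
$$C_k=\{x:\ell_{k,j}(x)\le0\text{ for all }j\ge1\},$$
where the $\ell_{k,j}$ are affine and $1$-Lipschitz. Given test points $z_j\in D$, put
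$$\ell_j(x)=\frac{\langle a(z_j),x-z_j\rangle}{1+\|a(z_j)\|}.$$
Let $\lambda_n,\theta_n\in(0,1]$ satisfy
$$\theta_n\to0,\qquad\sum\lambda_n\theta_n=\infty,\qquad\omega(\lambda_n)/\theta_n\to0.\tag{3.5}$$

Start from arbitrary $u,x_1\in E$ and $k_1=1$. At step $n$, consider the affine functions $0$, $\ell_j$ and $\ell_{k_n,j}$ with $j\le n$. Choose one whose value at $x_n$ is largest. Let $G_n$ be this value and $\mu_n$ its linear part. Set
$$\begin{aligned}x_{n+1}&=J^{-1}\big[Jx_n-\lambda_n\mu_n-\lambda_n\theta_n(Jx_n-Ju)\big],\\ k_{n+1}&=\left\lceil\max\left\{k_n,\ \|x_{n+1}\|,\ \frac{\sum_{j\le n}\lambda_jG_j}{\sum_{j\le n}\lambda_j\theta_j}\right\}\right\rceil.\end{aligned}\tag{3.6}$$
Each step uses one new value of $a$, and no resolvent or projection.

**Theorem 3.7** *Let $E$ be separable, uniformly convex and smooth, let $D$ be as above, and assume* (3.5). *If*
$$M=\{y\in D:\langle a(z_j),z_j-y\rangle\ge0\text{ for all }j\}$$
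*is nonempty, then the sequence* (3.6) *converges strongly to a point of $M$.*

*In particular, if $a$ and $Q=\{z_j:j\ge1\}$ satisfy the hypotheses of Theorem 3.4 and a weak solution exists, then $\{x_n\}$ converges strongly to a weak solution.*

*Proof* Put $\sigma_n=\lambda_n\theta_n$ and $R_n=1+\|u\|+\|x_n\|$. The vector $\mu_n+\theta_n(Jx_n-Ju)$ has norm at most $R_n$. By homogeneity of $J^{-1}$,
$$\|x_{n+1}-x_n\|\le2R_n\omega(\lambda_n).$$

Suppose that $s\in M\cap C_{k_n}$ for some $n$, and hence for all later $n$. For these $n$ we have $\langle\mu_n,x_n-s\rangle\ge G_n$. With $V_n=\phi(s,x_n)$, Lemma 2.3 gives
$$V_{n+1}\le(1-\sigma_n)V_n+\sigma_n\beta_n,\tag{3.7}$$
where
$$\beta_n=2\langle Ju-Js,x_n-s\rangle-\frac{2G_n}{\theta_n}+\frac{4R_n^2\omega(\lambda_n)}{\theta_n}.$$
Since $\|x_n\|\le\|s\|+\sqrt{V_n}$, there is a constant $L$ with $\beta_n\le V_n/2+L$ for large $n$. Thus $V_{n+1}\le\max\{V_n,2L\}$ for large $n$, and $\{x_n\}$ is bounded. Summing (3.7) then gives
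$$\sum_{j\le n}\lambda_jG_j=O\Big(\sum_{j\le n}\sigma_j\Big).$$
Consequently $\{k_n\}$ is bounded.

If $k_n\to\infty$, a point $s$ as above exists because $M\ne\emptyset$, and we have a contradiction. So $k_n$ equals some $k$ for all large $n$. By (3.6), $\{x_n\}$ is bounded and $\sum_{j\le n}\lambda_jG_j\le k\sum_{j\le n}\lambda_j\theta_j$. In view of (3.5), $\liminf G_n=0$.

Along any subsequence on which $G_n\to0$, every weak cluster point of $\{x_n\}$ satisfies $\ell_j\le0$ and $\ell_{k,j}\le0$ for all $j$. It therefore lies in $S:=M\cap C_k$. In particular, the closed convex set $S$ is nonempty. Choose $s\in S$ as in the last assertion of Lemma 2.3, and use it in (3.7).

Suppose that $\beta_n\ge\varepsilon>0$ along a subsequence. There $G_n/\theta_n$ is bounded, so $G_n\to0$. A further subsequence of $\{x_n\}$ converges weakly to some $v\in S$. This gives $\varepsilon\le2\langle Ju-Js,v-s\rangle\le0$, a contradiction. Hence $\limsup\beta_n\le0$, and Lemmas 2.4 and 2.3 give $x_n\to s$. The last assertion follows from Theorem 3.4. $\square$

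**Example 3** Conditions (3.5) hold for
$$\lambda_n=n^{-1/2},\qquad\theta_n=\min\big\{1,\ n^{-1/2}+\omega(\lambda_n)^{1/2}\big\}.$$
For $Q$, take the rational convex hull of countable dense subsets of the $C_k$, together with the points $o_j$ if $D$ is countably centred. None of these choices depends on the operator.

## 4 Application to zeros of maximal monotone maps

A method is applied to a multivalued operator by giving it an arbitrary selection.

**Corollary 4.1** *Let $E$ be reflexive and let $D$ be a linear subspace which is a countable union of closed convex sets. One evaluation method converges strongly to a zero of every maximal monotone operator with domain $D$ that has a zero.*

*Proof* Intersecting with balls makes the pieces weakly compact. Apply Example 1, Theorem 3.6 and Lemma 2.1(ii). $\square$

For $E=L_2(\Omega)$ with $\Omega$ bounded and open, the domains $H^2\cap H_0^1$, $L_\infty$ and $W^{1,\infty}$ are all of this kind. In the next result, the domain of the operator need not be convex or known exactly.

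**Corollary 4.2** *Let $E$ be a real Banach space and let $C$ be closed and convex, with $\operatorname{icr}C\ne\emptyset$. Let $Q\subset\operatorname{icr}C$ be rationally convex and dense in $C$. If $A$ is maximal monotone with $\operatorname{icr}C\subset D(A)\subset C$, and $a$ is any selection of $A$, then*
$$A^{-1}0=\{y\in C:\langle a(z),z-y\rangle\ge0\text{ for all }z\in Q\}.$$
*Suppose in addition that $E$ is separable, uniformly convex and smooth, that $Q=\{z_j\}$, and that $A^{-1}0\neq\emptyset$. Under* (3.5), *the recursion* (3.6) *with $C_k=C$ converges strongly to a zero of $A$.*

*Proof* Hypothesis (C) holds with $D=C$, since $\tau o+(1-\tau)v\in\operatorname{icr}C$ whenever $o\in Q$, $v\in C$ and $0<\tau\le1$. If $y$ belongs to the right-hand side, Lemma 3.3 gives $\langle c,x-y\rangle\ge0$ whenever $c\in Ax$. Maximality gives $0\in Ay$. The other inclusion follows from monotonicity, and convergence follows from Theorem 3.7. $\square$

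## 5 Complement to the proximal point algorithm

In a Hilbert space, modified proximal point algorithms converge strongly for every maximal monotone operator with a zero (see, e.g., [26]). For closed domains, we can now say exactly when values can replace resolvents.

**Corollary 5.1** *Let $C$ be a nonempty closed convex subset of a reflexive real Banach space. The following are equivalent.*

(i) *$\operatorname{icr}C\ne\emptyset$.*

(ii) *Some evaluation method converges strongly to a zero of every maximal monotone operator with domain $C$ that has a zero.*

(iii) *Some deterministic method, reading the whole set $Az_n$ at each step, converges weakly to a zero of every such operator $A$ which is a subdifferential.*

*Proof* Theorem 3.6 and Lemma 2.1 give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If (i) fails, then $C$ is not countably centred, by Remark 1. Given a method as in (iii), take the continuous function $f$ of Theorem 3.5 and extend it by $+\infty$ outside $C$. The extension is proper, convex and lower semicontinuous, so its subdifferential is maximal monotone [21]. This operator has domain $C$ and has a zero, and the method fails for it. $\square$

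Thus, in $L_2(0,1)$, resolvents can be dispensed with on $\{0\le v\le1\}$, but not on $\{v\ge0\}$. In particular, no deterministic resolvent-free method has the full scope of the proximal point algorithm, even if it is told the domain of the operator.

## 6 Application to Hammerstein equations and Galerkin approximations

The results of [7, 16] on Hammerstein equations concern bounded, everywhere defined maps. The product-space device of Chidume and Zegeye [8] now applies when both maps are unbounded and only densely defined.

**Theorem 6.1** *Let $E$ be reflexive. Let $X\subset E$ and $Y\subset E^*$ be dense linear subspaces, each a countable union of closed convex sets. There is a method, using one value of each map per step, with the following property.*

*Let $F:X\to E^*$ and $K:Y\to E$ be monotone and hemicontinuous. Suppose that $u+KFu=0$ has a solution $u\in X$ with $Fu\in Y$. Then the outputs converge strongly to $(u^*,Fu^*)$, where $u^*$ is such a solution.*

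*Proof* The map $a(u,v)=(Fu-v,\ Kv+u)$ is monotone and hemicontinuous on $D=X\times Y$. Since $D$ is a dense linear subspace, (1.1) is equivalent to $a(u,v)=0$. This says that $v=Fu$ and $u+KFu=0$. Apply Theorem 3.6(1). $\square$

For instance, with $E=L_p(0,1)$, $1<p<\infty$, and $X=L_\infty$, one may take $Fu=g\circ u$ for any continuous nondecreasing function $g$, with no growth condition.

Boundedness of the operator is also a standard hypothesis in convergence theorems for Galerkin approximations of (1.1) (see Mosco [17]). For increasing inner approximations, it is unnecessary.

**Theorem 6.2** *Let $C$ be a closed convex subset of a real Banach space $E$, and let $a:C\to E^*$ be monotone and hemicontinuous. Let $P_1\subset P_2\subset\cdots\subset C$ be convex sets with dense union, and let $y_n$ solve* (1.1) *on $P_n$. Then every weak cluster point of $\{y_n\}$ solves* (1.1) *on $C$. If $E$ is reflexive and $a$ is strongly monotone, then $y_n$ converges strongly to the unique solution.*

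*Proof* Each $z\in Q=\bigcup P_n$ satisfies $\langle a(z),z-y_n\rangle\ge0$ for large $n$. The first assertion follows from Theorem 3.4 and Lemma 2.1.

If $a$ is strongly monotone with constant $\alpha>0$, then $\alpha\|z-y_n\|^2\le\langle a(z),z-y_n\rangle$ for large $n$. So $\{y_n\}$ is bounded and converges weakly to the unique solution $y$. Moreover,
$$\alpha\limsup_{n\to\infty}\|z-y_n\|^2\le\langle a(z),z-y\rangle\quad\text{for all }z\in Q.$$
Le $z\to y$ along a sequence given by Lemma 3.2. It follows that $y_n\to y$. $\square$

## 7 Application to convex optimization problems

The obstruction in Theorem 3.5 concerns convergence of points. On closed sets there is no corresponding obstruction for values: subdifferentiability alone excludes a Lavrentiev gap.

**Theorem 7.1** *Let $C$ be a closed convex subset of a real Banach space, and let $f:C\to\mathbb R$ have a subgradient at every point. Let $Q\subset C$ be dense and rationally convex. For every $m\in C$, there are $z_n\in Q$ with $z_n\to m$ and $f(z_n)\to f(m)$. In particular, $\inf_Qf=\inf_Cf$.*

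*Proof* The function $f$ is convex and lower semicontinuous, and hence continuous on segments. We may assume $m=0$. If the assertion fails, there are $r>0$ and $\beta>f(0)$ such that $f\ge\beta$ on $Q_r=\{z\in Q:\|z\|\le r\}$. Put
$$B=\{\sigma q:\ \sigma\in[0,1)\text{ rational},\ q\in Q_r,\ f(\sigma q)<\beta\}.$$
This set contains $0$.

Fix $b=\sigma q\in B$ and $N\ge1$. Choose an arbitrarily small $z\in Q_r$ with $2N\|z\|<\beta-f(b)$. Since $f(b+(1-\sigma)z)\ge\beta$, there is a rational $t\in(0,1-\sigma)$ with
$$\tfrac12\big(f(b)+\beta\big)<f(b+tz)<\beta.$$
Then $b+tz$ belongs to $B$ and to the relatively open set
$$\{x\in C:f(x)-f(b)>N\|x-b\|\}.$$
On this set, every subgradient has norm greater than $N$. As in Lemma 3.2, Baire's theorem in $\overline B$ yields a point without a subgradient, a contradiction. $\square$

Consequently, on a separable closed convex set, a method that also reads function values can always produce a minimizing sequence for such $f$. If $\operatorname{icr}C=\emptyset$, no deterministic method of this kind converges, even weakly, to a minimizer for all such $f$ that have one.

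## 8 Conclusion

On convex sets that are countable unions of weakly compact convex sets, boundedness of a monotone map is not needed for approximation. Hemicontinuity is enough on every such domain. Without it, a deterministic method valid for all monotone maps with a weak solution exists precisely when the domain is countably centred. In separable, uniformly convex and smooth spaces, the explicit recursion (3.6) realizes both positive results.

The results are qualitative and give no rate of convergence. We have not treated randomized methods. We also leave open whether values always suffice for strongly monotone maps without hemicontinuity on closed convex sets with empty intrinsic core.
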